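# Neural Snowflakes on a Budget: Sharp Distortion Trade-offs and a Phase Transition at the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural snowflake is a trainable quasi-metric $f(\|x-y\|)$. It can represent every weighted graph on $n$ nodes exactly, but the known guarantee relaxes the triangle inequality by a factor exponential in $n$. We determine what a smaller relaxation buys, and how this depends on the norm fed to the network. Suppose that the relaxation is at most $2^{p-1}$. Over the Euclidean norm, and over every $\ell_q$ norm with $1\le q\le2$, the optimal worst-case distortion is $\Theta(\log(2+n/p))$. Over $\ell_q$ with $2<q<\infty$ it drops to $\Theta_q(1+\log n/\log(1+p))$, and the value of $p$ needed for exact representation drops from $\Theta(n)$ to $\Theta_q(n^{1/q})$. The lower bounds hold at every depth, width and embedding dimension. The upper bounds use $f(t)=t^p$, so they also give a sharp interpolation between Bourgain's embedding theorem and the isometric snowflake theorem of Deza and Maehara.

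## 1 Introduction

Latent graph inference places the nodes of an unknown graph in a continuous space and reads edges off their distances. Its reach therefore depends on which graph metrics that space can hold. Borde & Kratsios (2024) made the space trainable by passing the Euclidean distance through a network $f$, called a *neural snowflake*. They proved that this model embeds every weighted graph on $n$ nodes isometrically. The learned distance, however, is only guaranteed to satisfy the triangle inequality up to a factor $2^{O(n)}$. At the other extreme, Euclidean space keeps the triangle inequality and has worst-case distortion $\Theta(\log n)$. This suggests a question about the range in between: *given a budget for relaxing the triangle inequality, how small can the distortion be, and is the Euclidean norm the right one to relax?*

**Contributions.** We determine the optimal distortion up to constant factors, for every budget, every number of nodes, and each base norm $\ell_q$ with $1\le q<\infty$. In the original Euclidean model, even a relaxation of $2^{n^{0.99}}$ leaves the worst-case distortion at $\Theta(\log n)$ (Theorem 1). For any fixed $q>2$, a relaxation of $2^{n^{0.01}}$ already gives bounded distortion (Theorem 2), and exact representation costs $2^{\Theta_q(n^{1/q})}$ (Theorem 3).

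## 2 Background

**Related Work.** Every $n$-point metric embeds in Euclidean space with distortion $O(\log n)$ (Bourgain, 1985). Expanders show that this is optimal, also in $\ell_q$ for fixed $q$ (Linial et al., 1995; Matoušek, 1997). Deza & Maehara (1990) showed that $d^\alpha$ is isometrically Euclidean for $\alpha\le0.72/n$, and complete bipartite graphs show that the order $1/n$ is best possible. Their theorem underlies the universality result of Borde & Kratsios (2024), who also bound the distortion for $1<p<2$ in terms of the doubling dimension. Borde et al. (2024) give guarantees of the same two kinds for a coordinatewise variant of the model.

Snowflake embeddings have mostly been studied with a view to their dimension (Assouad, 1983; Naor & Neiman, 2012; Le Donne et al., 2018; Naor & Ren, 2026). Bi-Lipschitz estimates for $d^{1/p}$ that hold up to a constant factor do not settle our question, because that factor gets raised to the power $p$. A logarithm of a ratio, as in Theorem 1, also appears in the local-to-global theorem of Charikar et al. (2010), which assumes that small subsets embed isometrically. We know of no earlier sharp trade-off between the exponent and the distortion, and of no improvement on the order $1/n$ for $\ell_q$ with $2<q<\infty$.

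Our upper bounds start from the random partitions of Calinescu et al. (2001), as analysed by Fakcharoenphol et al. (2004) and Mendel & Naor (2007). That these partitions stretch most pairs very little is the idea of scaling distortion (Abraham et al., 2005). Letting each point choose a partition in which it is padded comes from the distance oracles of Mendel & Naor (2007). For $q>2$ we exploit the classical failure of negative type in $\ell_q$ (see Lennard et al., 1997). Lemma 5 is a version of Matoušek's extrapolation for spectral gaps close to one; see de Laat & de la Salle (2021) for related estimates. Multi-scale examples were used for a different embedding lower bound by Jaffe et al. (2009).

**Graphs.** We identify a connected weighted graph with its shortest path metric $(X,d)$. Every finite metric space arises in this way. When the nodes are distinct feature vectors, any map $\mathcal E:X\to\mathbb R^k$ is implemented exactly by a ReLU MLP (Kratsios et al., 2023, Lemma 20). We may therefore treat the encoder as an arbitrary map.

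**Quasi-Metric Spaces.** A symmetric function $\rho\ge0$ that vanishes exactly on the diagonal is a quasi-metric with a *$C$-relaxed triangle inequality* if $\rho(x,y)\le C(\rho(x,z)+\rho(z,y))$ for all $x,y,z$. For $p\ge1$, the $p$-th power of a metric has $C=2^{p-1}$.

## 3 Budgeted Geometries via Neural Snowflakes

We recall the model of Borde & Kratsios (2024). A neural snowflake is a function $f=g^{e}$ on $[0,\infty)$, where $e\ge1$ is a trainable exponent and $g$ is a network with scalar input and output. The layers of $g$ alternate between linear maps with non-negative weights and the activations
$$u\mapsto1-\exp(-u),\qquad u\mapsto u^a,\qquad u\mapsto\log(1+u)^b\qquad(0<a\le1,\ 0\le b\le1).$$
The original model applies $f$ to $\|x-y\|_2$. We allow $\|x-y\|_q$ for any $1\le q<\infty$, which keeps the distance in closed form.

We say that $f$ has *budget* $p\ge1$ if $f(\|x-y\|_q)$ is a quasi-metric on the representation space $\mathbb R^k$ with a $2^{p-1}$-relaxed triangle inequality. For instance, $f(t)=t^p$ is a one-layer neural snowflake with budget $p$.

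**Definition 1 (Optimal Distortion on a Budget).** For $n\ge2$, let $\mathsf D_q(n,p)$ be the infimum of all $D$ with the following property. For every metric space $(X,d)$ with at most $n$ points, there are a dimension $k$, an encoder $\mathcal E:X\to\mathbb R^k$, and a neural snowflake $f$ with budget $p$ such that
$$d(x,y)\le f\big(\|\mathcal E(x)-\mathcal E(y)\|_q\big)\le D\,d(x,y)\qquad\text{for all }x,y\in X.\tag{1}$$

The network $f$ may be tailored to $X$, and its final exponent may be much larger than $p$. The budget still limits how steep it can be.

**Proposition 1 (The Budget Controls Growth).** If a neural snowflake $f$ has budget $p$, then on $(0,\infty)$ it is continuous and non-decreasing, and $t^{-2p}f(t)$ is non-increasing.

Our lower bounds use nothing else about the architecture.

## 4 Representation Guarantees

All proofs are in Appendix B. Every upper bound below is attained by $f(t)=t^p$ in dimension at most $\binom n2$, or at most $n-1$ when $q=2$.

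### 4.1 Over the Euclidean Norm, Relaxation Barely Helps

**Theorem 1 (Sharp Trade-off for $q\le2$).** For all $1\le q\le2$, $n\ge2$ and $p\ge1$,
$$\mathsf D_q(n,p)=\Theta\big(\log(2+n/p)\big),$$
with absolute implied constants.

For the upper bound, we first build an embedding in which each node has only $O(p)$ overstretched distances. We then show that snowflaking leaves enough room to shorten all of them without changing any other distance. For the lower bound, we need a Poincaré inequality with constant exactly one. We obtain it from a product of expanders whose degrees increase as their diameters decrease.

**Comparison: MLP without Neural Snowflake.** Neural snowflakes are strictly more expressive than Euclidean MLP embeddings (Borde & Kratsios, 2024, Theorem 3). By Theorem 1, their worst-case advantage is only a constant factor as long as $p\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Any bounded distortion already requires a relaxation of $2^{\Omega(n)}$.

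### 4.2 Beyond the Euclidean Norm, Relaxation Pays Off

**Theorem 2 (Sharp Trade-off for $q>2$).** For all $2<q<\infty$, $n\ge2$ and $p\ge1$,
$$\mathsf D_q(n,p)=\Theta_q\Big(1+\frac{\log n}{\log(1+p)}\Big).$$

The transition comes from a two-dimensional example. Place each node of one community at a random point of $\{\pm e_1\}$, and each node of a second community at a random point of $\{\pm e_2\}$. The mean of $\|x-y\|_q^q$ is $2^{q-1}$ within a community and $2$ across communities. For $q>2$, two arbitrarily large communities can thus be closer to each other than to themselves by a fixed factor. This is impossible for $q\le2$. Grothendieck's inequality turns the example into a large family of admissible corrections to an embedding.

### 4.3 Isometric Representation Guarantees

**Theorem 3 (The Price of Exactness for $q>2$).** For each $2<q<\infty$ there are constants $0<\kappa_q\le\kappa_q'$ such that the following hold for all $n\ge2$ and $p\ge1$.

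(i) If $p\ge\kappa_q'n^{1/q}$, then every $n$-point metric space has an encoder with $d(x,y)=\|\mathcal E(x)-\mathcal E(y)\|_q^p$ for all $x,y$.

(ii) If $p<\kappa_qn^{1/q}$, then $\mathsf D_q(n,p)\ge3/2$.

*Table 1: Optimal guarantees under a $2^{p-1}$-relaxed triangle inequality.*

| Base norm | Distortion | Budget $p$ for exact representation |
|---|---|---|
| $1\le q\le2$ | $\Theta(\log(2+n/p))$ | $\Theta(n)$ |
| $2<q<\infty$ | $\Theta_q(1+\log n/\log(1+p))$ | $\Theta_q(n^{1/q})$ |

The upper bound in the top right entry is due to Deza & Maehara (1990).

**Discussion: Snowflakes of Finite Metrics.** Since pure powers attain the upper bounds, the results can be stated without networks. For $0<\alpha\le1$, the worst-case $\ell_q$ distortion of $(X,d^\alpha)$ over $n$-point metric spaces is
$$\Big[\Theta\big(\log(2+\alpha n)\big)\Big]^\alpha\quad(q\le2),\qquad\Big[\Theta_q\Big(1+\frac{\log n}{\log(1+1/\alpha)}\Big)\Big]^\alpha\quad(q>2).$$
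For $q>2$, the largest $\alpha$ at which all these snowflakes embed isometrically is $\Theta_q(n^{-1/q})$.

## 5 Conclusion

We determined how distortion trades against the triangle inequality for neural snowflakes over each $\ell_q$ norm. The Euclidean norm lies on the unfavourable side of a phase transition, and any fixed $q>2$ improves the guarantees without changing the network. Our results concern representability, and we make no claim about training. We have not optimized the embedding dimension or the dependence on $q>2$. In particular, the behaviour when $q$ decreases to $2$ as $n$ grows remains open.

## A Additional Background

Throughout, $2\le|X|\le n$, balls $B(x,t)$ are closed, and logarithms are natural.

### A.1 The Cone of Representable Kernels

Let $\mathcal K_q$ be the set of kernels $\Psi(x,y)=\|\phi(x)-\phi(y)\|_q^q$, where $\phi:X\to\mathbb R^k$ and $k$ is arbitrary. It is the convex cone generated by the compact set of one-dimensional kernels whose entries sum to $1$. Hence it is closed, and Carathéodory's theorem allows $k\le\binom n2$ (Ball, 1990). In particular, $\mathcal K_q$ is stable under expectations and convergent sums.

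Put $\theta=q/p$. To obtain (1) with $f(t)=t^p$, it suffices to find
$$\Psi\in\mathcal K_q\quad\text{with}\quad d^\theta\le\Psi\le(Dd)^\theta.\tag{2}$$

For a partition $P$ of $X$, let $P(x)$ be the cell of $x$ and put $\delta_P(x,y)=\mathbf 1[P(x)\ne P(y)]$. Then $\delta_P\in\mathcal K_q$. We write $\delta$ for the partition into points, and $\delta_S$ for the partition into $S$ and its complement. A kernel is *$P$-measurable* if it depends only on the cells of its arguments. We write $T^{\rm sym}(x,y)=\frac12(T(x,y)+T(y,x))$.

### A.2 Results from the Literature

**(F1) Snowflakes** (Schoenberg, 1938). If $\rho$ is a finite Euclidean metric and $0<\alpha\le1$, then $\rho^\alpha$ is Euclidean. Applying this to each coordinate gives $\mathcal K_q\subseteq\mathcal K_2$ for $q\le2$.

**(F2) Logarithmic distortion** (Bourgain, 1985). There is a Euclidean metric $\rho$ on $X$ with $d\le\rho\le O(\log n)\,d$. By (F1), $\rho^{1/p}$ is Euclidean, so it embeds isometrically in $L_q$ via Gaussian projections. Thus (2) holds with $D=O(\log n)$ for all $p,q\ge1$.

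**(F3) Random partitions** (Mendel & Naor, 2007, Lemma 3.1). For each $j\in\mathbb Z$ there is a random partition $P_j$ into cells of diameter at most $2^j$ such that, for all $x$ and $0<t\le2^{j-3}$,
$$\Pr[B(x,t)\subseteq P_j(x)]\ge\exp\big(-16\,t\,2^{-j}g_j(x)\big),\qquad g_j(x)=\log\frac{|B(x,2^j)|}{|B(x,2^{j-3})|}.$$
The complementary event has probability at most $16\,t\,2^{-j}g_j(x)$. For large $j$ we have $P_j=\{X\}$. Telescoping gives
$$\sum_{2^j\ge8t}g_j(x)\le3\log\frac n{|B(x,t)|},\qquad\sum_jg_j(x)\le3\log n.\tag{3}$$

**(F4) Grothendieck's inequality, dual form** (see Pisier, 2012). If $u,v$ map $X$ into the unit ball of a real Hilbert space, there is a random pair $\xi,\zeta\in\{\pm1\}^X$ with $\langle u(x),v(y)\rangle=2\,\mathbb E[\xi(x)\zeta(y)]$ for all $x,y$.

**(F5) Expanders** (see Hoory et al., 2006). Let $J$ denote the matrix that averages over all vertices. There is an integer $\Lambda\ge2$ such that, for every $N$, some connected $N$-vertex graph with degrees below $\Lambda$ carries a symmetric stochastic matrix $A$, supported on pairs at distance at most $1$, with $\|A-J\|_{2\to2}\le1/4$. Balls of radius $t$ in this graph have at most $\Lambda^t$ points.

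## B Proofs

### B.1 Lemmata

For $0<\theta\le1$ we give scale $j$ the weight $a_j=2^{(j+1)\theta}-2^{j\theta}$. Then $a_j\le\theta2^{j\theta}$ and $\sum_{i\le j}a_i=2^{(j+1)\theta}$.

**Lemma 1 (Summing Scales).** Let $t,s>0$ and $b_j\in[0,1]$, with $b_j=1$ whenever $2^j<t$. Put $S=\sum_{2^j\ge s}(2^j/s)^\theta b_j$. Then
$$t^\theta\le\sum_ja_jb_j\le(2e^Ss)^\theta.$$

*Proof.* For every $w>0$, telescoping gives $w^\theta\le\sum_{2^j<w}a_j\le(2w)^\theta$. The case $w=t$ is the lower bound. The case $w=s$ bounds the sum by $(2s)^\theta+\theta s^\theta S\le(2s)^\theta e^{\theta S}$. ∎

For $q>2$, put $\beta=(2^{q-2}-1)/(2^{q-2}+1)\in(0,1)$ and $\gamma_q=\beta/4$.

**Lemma 2 (Inner Product Corrections).** Let $q>2$. Let $u,v$ be Hilbert space valued maps that are constant on the cells of $P$, with $\|u(x)\|\|v(y)\|\le\gamma_q$ for all $x,y$. Put $E(x,y)=\langle u(x),v(y)\rangle$. Then the pointwise product $\delta_P\cdot(1+E^{\rm sym})$ belongs to $\mathcal K_q$.

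*Proof.* Passing to the set of cells, we may assume that $\delta_P=\delta$. We first show that
$$\delta(x,y)\big(1\pm\beta\,b(x)b(y)\big)\in\mathcal K_q\qquad\text{for all }b\in[-1,1]^X.\tag{4}$$
Rounding the coordinates of $b$ independently to signs with the same means reduces this to $b\in\{\pm1\}^X$. With the minus sign, the kernel is $(1-\beta)\delta+2\beta\delta_{\{b=1\}}$.

For the plus sign, let $\phi(x)$ be $\pm e_1$ if $b(x)=1$ and $\pm e_2$ otherwise, with independent uniform signs. For $x\ne y$, the mean of $\|\phi(x)-\phi(y)\|_q^q$ is $2^{q-1}$ if $b(x)=b(y)$ and $2$ otherwise. This equals $(2^{q-2}+1)(1+\beta b(x)b(y))$, which proves (4).

By (F4) and rescaling, $E(x,y)=\frac\beta2\mathbb E[\xi(x)\zeta(y)]$. With $b_\pm=(\xi\pm\zeta)/2$ we get
$$1+E^{\rm sym}(x,y)=\tfrac12\mathbb E\big[1+\beta b_+(x)b_+(y)\big]+\tfrac12\mathbb E\big[1-\beta b_-(x)b_-(y)\big].$$
Now apply (4). ∎

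From here on, $r=1$ if $q\le2$ and $r=q$ if $q>2$. For a symmetric kernel $G\ge0$, define
$$\Delta_G(s)=\max_x\#\{y:G(x,y)>s\},\qquad\|G\|_*=\int_0^\infty\Delta_G(s)^{1/r}\,ds.$$

**Lemma 3 (Sparse Corrections).** There is $c_q>0$, with $c_q=1$ for $q\le2$, such that the following holds. If $G\ge0$ is symmetric, $P$-measurable and zero on the diagonal, and $\|G\|_*\le c_q$, then $\delta_P-G\in\mathcal K_q$.

*Proof.* Passing to cells does not increase $\|G\|_*$, so assume that $\delta_P=\delta$. It suffices to prove
$$\delta-c_q\Delta^{-1/r}A\in\mathcal K_q\tag{5}$$
for every adjacency matrix $A$ of maximum degree $\Delta\ge1$. Indeed, integrating (5) for $A=\mathbf 1[G>s]$ against $c_q^{-1}\Delta_G(s)^{1/r}ds$ gives $c_q^{-1}\|G\|_*\delta-G\in\mathcal K_q$. We then add a non-negative multiple of $\delta$.

For $q\le2$, (5) follows from the identity
$$\delta-\frac A\Delta=\frac1{2\Delta}\sum_{\text{edges }\{x,y\}}\delta_{\{x,y\}}+\frac12\sum_x\Big(1-\frac{\deg x}\Delta\Big)\delta_{\{x\}}.$$

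For $q>2$, put $t=(\gamma_q/(2\Delta))^{1/q}<1$. Consider the Fréchet-type map $\phi(x)=e_x+tA_x$, where $A_x$ is the row of $x$. Put $H(x,y)=\deg x+\deg y-2\langle A_x,A_y\rangle$. Treating the coordinates $x,y$ separately from the others gives
$$\tfrac12\|\phi(x)-\phi(y)\|_q^q=\big(\delta-wA+\tfrac12t^qH\big)(x,y),\qquad w=1-(1-t)^q+t^q\ge t.$$
The kernel $-\frac12t^qH$ is the symmetrization of
$$t^q\big\langle(A_x,-\deg x/\sqrt\Delta),\,(A_y,\sqrt\Delta)\big\rangle,$$
and both vectors have squared norm at most $2\Delta$. Lemma 2 therefore gives $\delta-\frac12t^qH\in\mathcal K_q$. Adding the two kernels gives $2\delta-wA\in\mathcal K_q$. Thus (5) holds with $c_q=\frac12(\gamma_q/2)^{1/q}$. ∎

### B.2 Proof of the Upper Bounds in Theorems 1 and 3

**Proposition 2 (Repairing Overstretched Pairs).** There are $c>0$ and $n_0\ge3$, absolute for $q\le2$ and depending only on $q$ otherwise, such that (2) holds whenever
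$$n\ge n_0,\qquad1\le D\le n,\qquad\theta\log n\le\tfrac1{200},\qquad\theta n^{1/r}\le c\,e^{D/(300r)}.$$

*Proof.* When distinct points $x,y$ are fixed, we write $d=d(x,y)$.

**Step 1: A kernel with few overstretched pairs.** Define
$$F=\sum_ja_j\,\mathbb E\delta_{P_j},\qquad L(x,y)=300\log\frac{en}{|B(x,d)|}.$$
Apply Lemma 1 with $t=d$ and $s=48\,d\log(en/|B(x,d)|)$. By (F3) and (3),
$$S\le\sum_{2^j\ge s}\frac{2^j}s\cdot16\,d\,2^{-j}g_j(x)\le1.$$
Since $96e<300$, we obtain $d^\theta\le F\le(Ld)^\theta$.

Let $R=(F-(Dd)^\theta)_+$. The kernel $F-R=\min\{F,(Dd)^\theta\}$ satisfies both inequalities in (2), so it remains to show that $F-R\in\mathcal K_q$. We will use
$$\frac{R(x,y)}{d^\theta}\le\theta\,(L(x,y)-D)_+,\qquad\#\{y\ne x:L(x,y)>u\}\le n\,e^{1-u/300}.\tag{6}$$
The first bound holds because $t\mapsto t^\theta$ is $\theta$-Lipschitz on $[1,\infty)$. For the second, take the point $y$ of the set that is farthest from $x$. The ball $B(x,d(x,y))$ contains the whole set and has fewer than $ne^{1-u/300}$ points.

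**Step 2: The excess varies slowly.** Suppose that $d(x,x'),d(y,y')\le\varrho\le d/16$. Scales with $2^j<d/2$ separate both $(x,y)$ and $(x',y')$. At the other scales, (F3) applies with $t=\varrho$. Hence, by (3),
$$|F(x,y)-F(x',y')|\le\sum_{2^j\ge d/2}16\,\theta\varrho\,2^{j(\theta-1)}\big(g_j(x)+g_j(y)\big)\le192\,\theta\varrho\,d^{\theta-1}\log n.$$
Since $D^\theta\le2$, the kernel $(Dd)^\theta$ changes by at most $8\theta\varrho d^{\theta-1}$. Therefore
$$|R(x,y)-R(x',y')|\le\varrho\,d^{\theta-1}.\tag{7}$$

**Step 3: Spreading the excess over scales.** Join two points when their distance is at most $2^j$, and let $U_j$ be the partition into connected components. Its cells have diameter at most $n2^j$, and every outcome of $P_j$ refines it. Put
$$R_j(x,y)=\min\{R(x',y'):x'\in U_j(x),\ y'\in U_j(y)\}.$$
These kernels are non-increasing in $j$. They equal $R$ for very negative $j$ and vanish for large $j$. Thus
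$$G_i=\sum_{j\ge i}2^{-(j+1)\theta}(R_j-R_{j+1})$$
is non-negative, symmetric, $U_i$-measurable and zero on the diagonal. Exchanging the sums gives $\sum_ia_iG_i=R$, so
$$F-R=\sum_ia_i\,\mathbb E[\delta_{P_i}-G_i].\tag{8}$$

**Step 4: Each scale absorbs its share.** Let $j_0$ be the largest integer with $2^{j_0}\le dn^{-4}$. The terms of $G_i(x,y)$ with $j\ge j_0$ sum to at most $n^{4\theta}R(x,y)/d^\theta\le2R(x,y)/d^\theta$.

For $j<j_0$, apply (7) with $\varrho=n2^{j+1}\le d/27$. At the pair $(x,y)$ this gives $R_j-R_{j+1}\le R-R_{j+1}\le n2^{j+1}d^{\theta-1}$. These terms therefore sum to at most
$$n\sum_{l\le j_0}(2^l/d)^{1-\theta}\le3n^{-3}\le n^{-2}.$$
By (6), $G_i\le n^{-2}+2\theta(L-D)_+$ off the diagonal, and
$$\|G_i\|_*\le\frac1n+2\theta\int_D^\infty\big(ne^{1-u/300}\big)^{1/r}du=\frac1n+600\,r\,\theta\,(en)^{1/r}e^{-D/(300r)}.$$
For suitable $c$ and $n_0$ this is at most $c_q$. Lemma 3 then puts every term of (8) in $\mathcal K_q$. ∎

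*Proof of the upper bound in Theorem 1.* If $n$ is bounded or $p\le400\log n$, then $\log n=O(\log(2+n/p))$ and (F2) suffices. Otherwise $\theta\le2/p\le1/(200\log n)$. Apply Proposition 2 with $D=1+300\log(1+2n/(cp))$, which is at most $n$ for large $n$. ∎

*Proof of Theorem 3(i).* Apply Proposition 2 with $D=1$ and with $\max\{n,n_0\}$ in place of $n$. Since $r=q$ and $\log n\le qn^{1/q}$, its hypotheses hold when $p\ge\kappa_q'n^{1/q}$ and $\kappa_q'$ is large. ∎

### B.3 Proof of the Upper Bound in Theorem 2

By (F2), we may assume that $p$ exceeds a large constant depending on $q$. Put
$$m=\Big\lfloor\Big(\frac{\gamma_q^2}{16\theta}\Big)^{1/3}\Big\rfloor,\qquad\eta=m^{-1/2},\qquad\varepsilon=\min\Big\{\frac1{16},\frac{\log m}{96\log n}\Big\}.$$
Then $\theta\le1/8$ and $m\ge(1+p)^{1/4}$, and we may take $m$ larger than any given absolute constant. It suffices to prove (2) with $D=O(1/\varepsilon)$.

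**Step 1: Each point chooses a partition.** For every $j\in\mathbb Z$, draw copies $P_j^1,\dots,P_j^m$ of $P_j$ and a radius $\tau_j$ uniform on $[\varepsilon2^j,\varepsilon2^{j+1}]$, all independently. Call $x$ *$(j,k)$-padded* if $B(x,\tau_j)\subseteq P_j^k(x)$. Given $\tau_j$, this has probability at least $\exp(-32\varepsilon g_j(x))\ge m^{-1/3}$.

Call the scale $j$ *bad* for $x$ if $x$ is not $(j,1)$-padded. By (3), the expected number of bad scales for $x$ is at most $96\varepsilon\log n\le\log m$.

Say that $x$ is *exhausted* at $j$ if at least $m$ scales $l>j$ are bad for $x$. In that case set $\iota_j(x)=1$. Otherwise let $\iota_j(x)$ be the least $k<m$ for which $x$ is $(j,k)$-padded, or $m$ if there is none. By construction,
$$\#\{j:\iota_j(x)\ne1\}\le m\qquad\text{for every }x.\tag{9}$$

Let $T_j(x,y)$ be the indicator that $P_j^{\iota_j(x)}$ separates $x$ from $y$. Define a partition $Q_i$ as follows. Two points share a cell if, for all $j\ge i$ and $k\le m$, they share a cell of $P_j^k$ and are either both $(j,k)$-padded or both not. Our kernel is
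$$\Psi=\mathbb E\sum_ja_j\big[(1-\eta)T_j^{\rm sym}+\eta\,\delta_{Q_j}\big].\tag{10}$$

**Step 2: Bounding the distortion.** Fix $x\ne y$, and put $d=d(x,y)$ and $s=d/\varepsilon$. Let $b_j\in[0,1]$ be the mean of the $j$-th bracket at $(x,y)$. It equals $1$ when $2^j<d$.

If $x,y$ share a cell of $P_l^k$, their distances to its complement differ by at most $d$, or are both infinite. So the probability that they share a cell and exactly one is padded is at most $d/(\varepsilon2^l)$. For $2^j\ge s$, a union bound gives
$$\mathbb E\delta_{Q_j}(x,y)\le\sum_{l\ge j}m\,d\,2^{-l}\big(16\log n+\varepsilon^{-1}\big)\le m^2s\,2^{-j}.$$

For such $j$ we have $\tau_j\ge d$. Hence $T_j(x,y)=1$ requires one of two events:

- $x$ is exhausted at $j$, and $P_j^1$ separates the pair.
- $x$ is not $(j,k)$-padded for any $k<m$, and $P_j^m$ separates the pair.

In each event the two conditions are independent. Using Markov's inequality for the first, we obtain for large $m$
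$$\mathbb ET_j(x,y)\le\Big(\frac{\log m}m+e^{-(m-1)m^{-1/3}}\Big)\mathbb E\delta_{P_j}(x,y)\le\eta\,\mathbb E\delta_{Q_j}(x,y).$$
The same holds with $x$ and $y$ exchanged. Since $\min\{1,z\}\le z^{1/4}$,
$$b_j\le2\eta\min\{1,m^2s2^{-j}\}\le2(s2^{-j})^{1/4}.$$
As $\theta\le1/8$, Lemma 1 applies with $S\le2/(1-2^{-1/8})$. Thus $d^\theta\le\Psi\le(Dd)^\theta$ with $D=O(1/\varepsilon)$.

**Step 3: Representing the kernel.** Fix an outcome of all the random choices. Take orthonormal vectors $e_{j,k,Z}$ indexed by the cells $Z$ of the partitions $P_j^k$. With $\iota=\iota_j(x)$, set
$$u_j(x)=e_{j,1,P_j^1(x)}-e_{j,\iota,P_j^{\iota}(x)},\qquad v_j(y)=\sum_{k=1}^me_{j,k,P_j^k(y)}.$$
Then $(T_j-\delta_{P_j^1})(x,y)=\langle u_j(x),v_j(y)\rangle$. Both maps are constant on the cells of $Q_i$ for every $i\le j$.

Let $W=\lceil1/\theta\rceil$. Summing a geometric series gives
$$a_j=\omega\sum_{i=j-W+1}^ja_i,\qquad\omega=\frac{1-2^{-\theta}}{1-2^{-W\theta}}\le2\theta.$$
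The sum inside the expectation in (10) therefore equals
$$(1-\eta)\sum_ja_j\delta_{P_j^1}+\eta\sum_ia_i\big(\delta_{Q_i}+E_i^{\rm sym}\big),$$
where
$$E_i(x,y)=\frac{(1-\eta)\omega}\eta\Big\langle\sum_{j=i}^{i+W-1}u_j(x),\ \sum_{j=i}^{i+W-1}v_j(y)\Big\rangle.$$
By (9), the first vector has squared norm at most $2m$. The second has squared norm $mW\le2m/\theta$. The product of the prefactor and the two norms is at most $4m^{3/2}\sqrt\theta\le\gamma_q$. Moreover, $E_i$ vanishes on pairs in a common cell of $Q_i$. Lemma 2 gives $\delta_{Q_i}+E_i^{\rm sym}\in\mathcal K_q$, and hence $\Psi\in\mathcal K_q$. ∎

### B.4 Proof of Impossibility Results

*Proof of Proposition 1.* Non-negative, non-decreasing concave functions are closed under composition and non-negative combinations. So $g$ is such a function. Since $f$ defines a quasi-metric, it is positive on $(0,\infty)$. There, $\log f$ is concave and non-decreasing, and in particular continuous.

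The relaxed triangle inequality at a midpoint gives $f(t)\le2^pf(t/2)$. By concavity, the right derivative of $\log f$ at $t$ is at most
$$\frac{\log f(t)-\log f(t/2)}{t/2}\le\frac{2p}t.$$
Integrating proves the claim. ∎

We use Proposition 1 in the following form. If $\mathsf D_q(n,p)<D$, then for every $X$ there are $\Psi\in\mathcal K_q$ and an increasing homeomorphism $h$ of $[0,\infty)$ with
$$h(d)\le\Psi\le h(Dd),\qquad h(\lambda t)\ge\lambda^{1/(2p)}h(t)\quad(\lambda\ge1).\tag{11}$$
To see this, take an embedding satisfying (1) with distortion below $D$. Make $f$ linear below the smallest distance between embedded points, and add a sufficiently small positive multiple of $t$. The result $\tilde f$ is a homeomorphism satisfying (1), and $t^{-2p}\tilde f(t)$ is still non-increasing. Take $h=(\tilde f^{-1})^q$.

#### The Case $q\le2$

**Lemma 4 (A Poincaré Inequality with Constant One).** For all integers $s\ge0$ and $M\ge1$, there are a metric space $(Y,d)$ with $|Y|\le M(4\Lambda)^{6\cdot2^s}$ and probability measures $\nu,\mu$ on $Y\times Y$ such that:

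(a) $\nu(d\le1)=1$.

(b) $\mu(d<2^{s-l})\le4^{-l}/8$ for integers $0\le l\le s$, and $\mu(d<1)\le1/M$.

(c) $\int\Psi\,d\mu\le\int\Psi\,d\nu$ for every $\Psi\in\mathcal K_2$.

*Proof.* For $0\le i\le s$, put $t_i=i+2$ and $\lambda_i=4^{-t_i}$. Let $V_i$ be the expander from (F5) on $4^{t_i}\Lambda^{t_i2^{s-i}}$ vertices. Give it the metric $\lceil d_{\rm graph}/t_i\rceil$, and let $A_i$ be the $t_i$-th power of its stochastic matrix. Let $V_{s+1}$ consist of $M$ points at mutual distance $1$, with $A_{s+1}=J$ and $\lambda_{s+1}=0$. In all cases $\|A_i-J\|\le\lambda_i$.

Let $Y=V_0\times\dots\times V_{s+1}$ with the maximum metric. The size bound follows from $\sum_i(i+2)2^{-i}\le6$.

Under both measures, $x$ is uniform. Under $\nu$, the point $y$ is one step of $A=\bigotimes_iA_i$ from $x$. This gives (a).

Under $\mu$, draw an independent index $I\in\{0,\dots,s+1\}$ with $\Pr[I>l]=\lambda_l$. Obtain $y$ from $x$ by resampling all coordinates $i\ge I$ uniformly. Let $l\le s$. If $I\le l$, the $l$-th coordinates are closer than $2^{s-l}$ with probability at most $\Lambda^{t_l2^{s-l}}/|V_l|=\lambda_l$. Hence $\mu(d<2^{s-l})\le2\lambda_l=4^{-l}/8$. The last coordinate is always resampled, which gives the rest of (b).

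Let $A'$ be the Markov operator of $\mu$. Decompose $\mathbb R^Y$ orthogonally into the constants and spaces $\mathcal H_0,\dots,\mathcal H_{s+1}$. Here $\mathcal H_l$ consists of the functions that depend only on coordinates $0,\dots,l$ and have mean zero in coordinate $l$. The operator $A$ preserves $\mathcal H_l$ and has norm at most $\lambda_l$ there. The operator $A'$ acts on $\mathcal H_l$ as the scalar $\Pr[I>l]=\lambda_l$. Both fix the constants, so $A\preceq A'$. For real $\phi$, with the inner product of the uniform probability measure,
$$\int|\phi(x)-\phi(y)|^2d\mu=2\langle\phi,\phi-A'\phi\rangle\le2\langle\phi,\phi-A\phi\rangle=\int|\phi(x)-\phi(y)|^2d\nu.$$
Summing over coordinates gives (c). ∎

*Proof of the lower bound in Theorem 1.* Since $f$ can adapt to any single scale, we place copies of $Y$ at several scales.

**Step 1: The space.** Fix $s\ge1$. For each integer $j\ge0$ with $2^j\le4p$, take the space of Lemma 4 with $M_j=\lceil16p2^{-j}\rceil$, and multiply its metric by $2^{-j-s}$. Let $X$ be the disjoint union of these pieces, with one common large distance between different pieces. Then $|X|\le64p(4\Lambda)^{6\cdot2^s}$. Suppose that (11) holds on $X$ with $D=2^{s-1}$.

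**Step 2: Choosing a scale.** Put $H_j=h(2^{-j})$ and $\varepsilon_j=1-H_{j+1}/H_j\in(0,1)$. By (11), $\varepsilon_0\ge1-2^{-1/(2p)}\ge1/(4p)$. Choose $j\ge0$ to maximize $2^{-j}\varepsilon_j$. Then
$$\varepsilon_j\ge\frac{2^j}{4p},\qquad\varepsilon_{j+l}\le2^l\varepsilon_j\quad(l\ge0).$$
In particular, the $j$-th piece is present in $X$, and $1/M_j\le\varepsilon_j/4$.

**Step 3: The contradiction.** Work on this piece, and let $d_Y$ be its unscaled metric. By (a),
$$\int\Psi\,d\nu\le h(D2^{-j-s})=H_j(1-\varepsilon_j).$$
On the other hand, $H_l\to0$, so pointwise
$$\Psi\ge h(2^{-j-s}d_Y)\ge H_j-\sum_{l\ge0}(H_{j+l}-H_{j+l+1})\,\mathbf 1[d_Y<2^{s-l}].$$
For $l\le s$, use $H_{j+l}-H_{j+l+1}\le2^l\varepsilon_jH_j$ and the first part of (b). The coefficients with $l>s$ sum to at most $H_j$, and the second part of (b) applies to them. Thus
$$\int\Psi\,d\mu\ge H_j\Big(1-\frac{\varepsilon_j}8\sum_{l\ge0}2^{-l}-\frac1{M_j}\Big)\ge H_j\Big(1-\frac{\varepsilon_j}2\Big).$$
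This contradicts (c), because $\Psi\in\mathcal K_q\subseteq\mathcal K_2$.

Hence $\mathsf D_q(n,p)\ge2^{s-1}$ whenever $n\ge64p(4\Lambda)^{6\cdot2^s}$. Take the largest such $s$. If there is none, then $n/p$ is bounded and $\mathsf D_q(n,p)\ge1$ suffices. ∎

#### The Case $q>2$

For a symmetric stochastic matrix $A$ on $X$, write $\mathbb E_A\Psi=|X|^{-1}\sum_{x,y}A(x,y)\Psi(x,y)$.

**Lemma 5 (Extrapolation near a Full Spectral Gap).** Let $q>2$ and $K_q=2^{q+1}q(q-1)/(q-2)$. If $\|A-J\|_{2\to2}\le\lambda$, then every $\Psi\in\mathcal K_q$ satisfies
$$|\mathbb E_A\Psi-\mathbb E_J\Psi|\le K_q\lambda^{2/q}\,\mathbb E_J\Psi.$$

*Proof.* It suffices to treat $\Psi=|\phi(x)-\phi(y)|^q$ with $\phi$ real and of mean zero. Jensen's inequality gives $\mathbb E|\phi|^q\le\mathbb E_J\Psi$.

Put $\chi_s(a)=\mathbf 1[0<s\le a]-\mathbf 1[a\le s<0]$. Integrating the mixed derivative of $|a-b|^q$ gives
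$$|a-b|^q=|a|^q+|b|^q-q(q-1)\iint|s-t|^{q-2}\chi_s(a)\chi_t(b)\,ds\,dt.$$
Substitute $a=\phi(x)$ and $b=\phi(y)$. The first two terms have the same mean under $A$ and $J$.

Let $\pi(s)=\Pr[|\phi|\ge s]$. The two means of $\chi_s(\phi(x))\chi_t(\phi(y))$ differ by at most $\lambda\sqrt{\pi(|s|)\pi(|t|)}$. They also differ by at most $\pi(|s|)$, since they have the same sign and each has absolute value at most $\pi(|s|)$.

By symmetry, restrict to $|t|=u|s|$ with $u\le1$, where $|s-t|\le2|s|$. The symmetry and the four choices of signs contribute a factor $8$, so
$$|\mathbb E_A\Psi-\mathbb E_J\Psi|\le2^{q+1}(q-1)\int_0^1\!\!\int_0^\infty qs^{q-1}\min\big\{\pi(s),\lambda\sqrt{\pi(s)\pi(us)}\big\}\,ds\,du.$$
We have $\int_0^\infty qs^{q-1}\pi(us)\,ds=u^{-q}\mathbb E|\phi|^q$. By Cauchy–Schwarz, the inner integral is at most $\min\{1,\lambda u^{-q/2}\}\,\mathbb E|\phi|^q$. Finally, $\int_0^\infty\min\{1,\lambda u^{-q/2}\}\,du=\frac q{q-2}\lambda^{2/q}$. ∎

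*Proof of the lower bound in Theorem 2.* Since $\mathsf D_q(n,p)\ge1$, we may assume that $4p\le\sqrt n$. Let $X$ be the $n$-vertex expander from (F5), let $D>\mathsf D_q(n,p)$, and take $\Psi,h$ as in (11).

Put $\varrho=\log n/(2\log\Lambda)$. At most a fraction $n^{-1/2}\le1/(4p)$ of all pairs lie within distance $\varrho$. Choose a positive integer $t=O_q(\log(1+p))$ with $K_q4^{-2t/q}\le1/(4p)$. Lemma 5, applied to $A^t$, gives
$$h(Dt)\ge\mathbb E_{A^t}\Psi\ge\Big(1-\frac1{4p}\Big)^2h(\varrho)\ge e^{-1/p}h(\varrho).$$
By (11), $h(e^2Dt)\ge h(\varrho)$. Hence $D\ge\varrho/(e^2t)=\Omega_q(\log n/\log(1+p))$. ∎

*Proof of Theorem 3(ii).* Suppose that $\mathsf D_q(n,p)<3/2$. We show that $p=\Omega_q(n^{1/q})$. Since $p\ge1$, we may assume that $n$ is large in terms of $q$.

Let $X$ be the Paley graph on $N$ vertices, where $N$ is the power of $5$ in $(n/5,n]$. It has diameter $2$. Both it and its complement are $(N-1)/2$-regular, with non-trivial eigenvalues $(-1\pm\sqrt N)/2$. Their random walk matrices $A$ and $\bar A$ therefore satisfy Lemma 5 with $\lambda=2/\sqrt N$.

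Put $z=K_q(4/N)^{1/q}$, which is at most $1/2$ for large $n$. By (11) with $D=3/2$,
$$(4/3)^{1/(2p)}h(3/2)\le h(2)\le\mathbb E_{\bar A}\Psi\le\frac{1+z}{1-z}\,\mathbb E_A\Psi\le e^{4z}h(3/2).$$
Thus $p\ge\log(4/3)/(8z)=\Omega_q(n^{1/q})$. ∎
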